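# A Short Proof of Weak Convergence for Empirical Processes Indexed by Functions of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radulović and Wegkamp showed that weak convergence of an empirical-type process on the line carries over to the process indexed by functions of bounded variation, and that the limit is Gaussian with uniformly $L_1(F_0)$-continuous sample paths. We give a short proof of the complete statement for an arbitrary distribution function $F_0$. It rests on Koksma's inequality and a partition of unity, and needs no separate treatment of atoms. It also removes two of the original hypotheses and yields the bootstrap version.

**Running title:** Empirical processes and bounded variation

**MSC subject classification:** Primary 60F17; secondary 60G15.

## 1 Introduction

A stationary real sequence $\{X_i\}$ with marginal distribution function $F$ and a class $\mathcal G$ of functions on $\mathbb R$ give rise to the empirical process

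$$
\bar{\mathbb Z}_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\{g(X_i)-\mathbb E g(X_i)\},\qquad g\in\mathcal G. \tag{1}
$$

It equals $\int g\,d\mathbb G_n$, where

$$
\mathbb G_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(1\{X_i\le t\}-F(t)\big),\qquad t\in\mathbb R. \tag{2}
$$

For independent data, the limit theory of (1) is presented in Van der Vaart and Wellner (1996). As in that book, we use Hoffmann-Jørgensen's notion of weak convergence, in which only the limit must be Borel measurable. For dependent data, direct treatments of (1) balance a mixing rate against the size of $\mathcal G$. See Andrews and Pollard (1994), Doukhan, Massart and Rio (1995) and, for geometric $\alpha$-mixing, Dedecker, Kroll, Merlevède and Wendler (2026).

Radulović and Wegkamp (2017, Theorem 1) proved that, for bounded classes of uniformly bounded variation, convergence of (2) implies convergence of (1), whatever the dependence. They check finite-dimensional convergence, total boundedness of $\mathcal G$ and stochastic equicontinuity. The last step requires their Decoupling Lemma, which builds a grid adapted to the distribution function, integrates by parts with a correction for common jumps, and estimates small and large atoms separately.

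They also give a brief argument based on the continuous mapping theorem. That argument is confined to limits without jumps, and it does not address the $L_1$-continuity of the limiting paths. The same holds for its multivariate version in Radulović, Wegkamp and Zhao (2017, Theorem 1). Beutner and Zähle (2023) carry the technique over to functions of locally bounded variation. Kroll (2024) uses a Koksma–Hlawka inequality for linear operators to pass from boxes in $[0,1]^d$ to functions of bounded Hardy–Krause variation. We have not examined the full proofs in these last two papers. The idea of transferring convergence through a bound in the supremum norm belongs to this earlier work.

What we add is a way to obtain the whole theorem from such a bound. Koksma's inequality makes integration a bounded linear operator. We approximate the limit of (2) uniformly by finite sums of tent functions of $F$. The operator sends each sum to a Gaussian process with $L_1(F)$-Lipschitz paths, and the required properties follow on taking a uniform limit. Both tools are classical. No integration by parts, jump estimate, covering argument or tightness criterion for the sequence (1) is needed.

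We state the theorem in Section 2 and its bootstrap form in Section 3. Both are proved in Section 4. The appendix proves the version of Koksma's inequality that we use.

## 2 Main results

Write $\|g\|_{TV}$ for the total variation of $g:\mathbb R\to\mathbb R$, and let

$$
BV_T=\{g:\ \|g\|_{TV}\le T,\ \|g\|_\infty\le T\}.
$$

Members of $BV_T$ are differences of bounded monotone functions, so they are Borel measurable.

Let $V\subset\ell^\infty(\mathbb R)$ be the linear space of right-continuous functions of bounded variation, equipped with the **supremum norm**. Each $z\in V$ determines a finite signed Borel measure $\mu_z$ through $\mu_z(s,t]=z(t)-z(s)$, and $\int g\,dz$ means $\int g\,d\mu_z$. For a process $\mathbb Z_n$ with sample paths in $V$, put

$$
\bar{\mathbb Z}_n(g)=\int g\,d\mathbb Z_n .
$$

The choice $\mathbb Z_n=\mathbb G_n$ gives (1). Throughout, $F_0$ is an arbitrary distribution function and $d(s,t)=|F_0(s)-F_0(t)|$.

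**Theorem 1.** *Let the processes $\mathbb Z_n$ have sample paths in $V$ and converge weakly in $\ell^\infty(\mathbb R)$ to a Gaussian process $\mathbb Z$ whose paths are uniformly $d$-continuous. Let $T<\infty$ and $\mathcal G\subseteq BV_T$. Then $\bar{\mathbb Z}_n$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight Gaussian process whose paths are uniformly $L_1(F_0)$-continuous.*

**Remark.** This contains Theorem 1 of Radulović and Wegkamp (2017). Having paths in $V$ is their condition A2. They also require that $\mathbb Z_n(\pm\infty)=0$ (their A1) and that every $g\in\mathcal G$ be right-continuous. We need neither.

Their main application therefore holds on all of $BV_T$, even if $F$ has atoms.

**Corollary 2.** *Let $\{X_i\}_{i=-\infty}^\infty$ be strictly stationary, with marginal distribution function $F$ and strong mixing coefficients $\alpha_n=O(n^{-r})$ for some $r>1$. Then the process (1) converges weakly in $\ell^\infty(BV_T)$ to a tight Gaussian process with uniformly $L_1(F)$-continuous paths.*

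**Proof.** For continuous $F$, Rio (2000, Theorem 7.2) shows that under this mixing rate $\mathbb G_n$ converges weakly in $\ell^\infty(\mathbb R)$ to a Gaussian process with paths uniformly continuous for $|F(s)-F(t)|$.

The standard distributional transform extends this to any $F$. Take i.i.d. uniform variables $\xi_i$ on $(0,1)$, independent of the data, and put $U_i=F(X_i-)+\xi_i\{F(X_i)-F(X_i-)\}$. This sequence is stationary, with uniform marginals and mixing coefficients at most $\alpha_n$. Almost surely $1\{X_i\le t\}=1\{U_i\le F(t)\}$ for all $i$ and $t$, so $\mathbb G_n$ is the empirical process of the $U_i$ composed with $F$. Now apply Theorem 1 with $F_0=F$. ∎

## 3 Bootstrap

Let $\mathbb F_n$ be the empirical distribution function of the data, and let $\mathbb F_n^*$ be that of a bootstrap sample of size $m_n$, drawn by any scheme. The process $\mathbb G_n^*=\sqrt{m_n}(\mathbb F_n^*-\mathbb F_n)$ has paths in $V$. Put $\bar{\mathbb Z}_n^*(g)=\int g\,d\mathbb G_n^*$.

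On either $\ell^\infty(\mathbb R)$ or $\ell^\infty(\mathcal G)$, let $BL_1$ be the set of $1$-Lipschitz functionals with values in $[-1,1]$, and write

$$
d_{BL}(Y^*,Y)=\sup_{H\in BL_1}|\mathbb E^*H(Y^*)-\mathbb E H(Y)|,
$$

where $\mathbb E^*$ is expectation given the data. Conditional weak convergence in probability, or almost surely, means that this quantity tends to zero in the corresponding (outer) sense.

**Theorem 3.** *Let $\mathbb Z$ be a Gaussian process with uniformly $d$-continuous paths, Borel measurable in $\ell^\infty(\mathbb R)$, and let $\mathcal G\subseteq BV_T$. There is a tight Gaussian process $\bar{\mathbb Z}$ in $\ell^\infty(\mathcal G)$, with uniformly $L_1(F_0)$-continuous paths, such that for every $n$ and every realization of the data*

$$
d_{BL}(\bar{\mathbb Z}_n^*,\bar{\mathbb Z})\le \max(1,4T)\,d_{BL}(\mathbb G_n^*,\mathbb Z). \tag{3}
$$

*Hence conditional weak convergence of $\mathbb G_n^*$ to $\mathbb Z$, in probability or almost surely, implies that of $\bar{\mathbb Z}_n^*$ to $\bar{\mathbb Z}$ in the same sense. If $\mathbb G_n$ converges weakly to $\mathbb Z$, then $\bar{\mathbb Z}$ is also the weak limit of (1).*

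With $F_0=F$, this gives all three parts of Theorem 6 of Radulović and Wegkamp (2017).

## 4 Proofs for Theorem 1 and Theorem 3

We compose the usual piecewise linear partition of unity on $[0,1]$ with $F_0$. For $k\ge1$ and $j=0,\dots,k$, define

$$
\phi_{kj}(t)=\max\{0,\ 1-|kF_0(t)-j|\},\qquad t\in\mathbb R .
$$

Fix a point $t_{kj}$ with $\phi_{kj}(t_{kj})>0$. If $\phi_{kj}$ vanishes identically, take $t_{kj}=0$.

**Lemma 4.**

*(a) Each $\phi_{kj}$ belongs to $V$, and $\left|\int g\,d\phi_{kj}\right|\le k\int|g|\,dF_0$ for every bounded Borel function $g$.*

*(b) If $z$ is uniformly $d$-continuous, then $\sum_{j=0}^k z(t_{kj})\phi_{kj}\to z$ uniformly on $\mathbb R$ as $k\to\infty$.*

**Proof.** (a) We have $|\phi_{kj}(t)-\phi_{kj}(s)|\le k|F_0(t)-F_0(s)|$. Thus $\phi_{kj}\in V$, and both functions $kF_0\pm\phi_{kj}$ are nondecreasing. This means that $-k\mu_{F_0}\le\mu_{\phi_{kj}}\le k\mu_{F_0}$, which gives the bound.

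(b) The $\phi_{kj}$ are nonnegative and sum to one. Indeed, if $u=kF_0(t)\in[i,i+1]$ with $0\le i<k$, only $j=i$ and $j=i+1$ contribute, with values $i+1-u$ and $u-i$. If $\phi_{kj}(t)>0$, then $F_0(t)$ and $F_0(t_{kj})$ both lie within $1/k$ of $j/k$, so $d(t,t_{kj})\le 2/k$. Therefore, for every $t$,

$$
\Big|z(t)-\sum_{j}z(t_{kj})\phi_{kj}(t)\Big|
\le\sum_j\phi_{kj}(t)\,|z(t)-z(t_{kj})|
\le\sup_{d(s,s')\le2/k}|z(s)-z(s')|.
$$

The right side tends to zero. ∎

### Proof of Theorem 1

*The operator.* For $z\in V$ and $g\in\mathcal G$, put $(\Gamma z)(g)=\int g\,dz$. The map $\Gamma$ is linear, and Lemma A in the appendix gives

$$
\sup_{g\in\mathcal G}|(\Gamma z)(g)|\le 4T\|z\|_\infty . \tag{4}
$$

Since $\ell^\infty(\mathcal G)$ is complete, $\Gamma$ extends by continuity to the closure $\overline V$ of $V$ in $\ell^\infty(\mathbb R)$. The extension is linear and still satisfies (4).

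*The limit.* Let $\mathbb Y_k=\sum_j\mathbb Z(t_{kj})\phi_{kj}$. By Lemma 4, $\mathbb Y_k\in V$ and $\|\mathbb Y_k-\mathbb Z\|_\infty\to0$ for every sample path. Hence $\mathbb Z$ takes its values in $\overline V$, and by (4),

$$
(\Gamma\mathbb Y_k)(g)=\sum_{j=0}^k\mathbb Z(t_{kj})\int g\,d\phi_{kj}\ \longrightarrow\ (\Gamma\mathbb Z)(g)
\qquad\text{uniformly in }g\in\mathcal G. \tag{5}
$$

The sums in (5) are nonrandom linear combinations of the jointly Gaussian variables $\mathbb Z(t_{kj})$. A pointwise limit of Gaussian random vectors is Gaussian, so $\Gamma\mathbb Z$ is a Gaussian process.

By Lemma 4(a), applied to differences $g-g'$, each path of $\Gamma\mathbb Y_k$ is $L_1(F_0)$-Lipschitz, with constant at most $k\sum_j|\mathbb Z(t_{kj})|$. A uniform limit of Lipschitz functions is uniformly continuous, so each path of $\Gamma\mathbb Z$ is uniformly $L_1(F_0)$-continuous.

*Convergence.* This is the continuous mapping argument, applied to $\bar{\mathbb Z}_n=\Gamma\mathbb Z_n$. By the portmanteau theorem (Van der Vaart and Wellner, 1996, Theorem 1.3.4), $Y_n$ converges weakly to a Borel measurable $Y$ if and only if $\limsup_n\mathbb P(Y_n\in C)\le\mathbb P(Y\in C)$ for all closed $C$, with outer probability on the left.

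If $C\subseteq\ell^\infty(\mathcal G)$ is closed, then $\Gamma^{-1}C$ is closed in $\overline V$, and hence in $\ell^\infty(\mathbb R)$. So $\Gamma\mathbb Z$ is Borel measurable, and

$$
\limsup_n\mathbb P(\bar{\mathbb Z}_n\in C)
=\limsup_n\mathbb P(\mathbb Z_n\in\Gamma^{-1}C)
\le\mathbb P(\Gamma\mathbb Z\in C).
$$

Thus $\bar{\mathbb Z}_n$ converges weakly to $\Gamma\mathbb Z$. By (5), this limit lies in the closed linear span of the countably many $\Gamma\phi_{kj}$. That space is complete and separable, so the limit is tight. ∎

### Proof of Theorem 3

Take $\bar{\mathbb Z}=\Gamma\mathbb Z$. Its stated properties were derived above from those of $\mathbb Z$ alone. The same proof, with $\mathbb Z_n=\mathbb G_n$, gives the last assertion of the theorem.

To prove (3), let $c=\max(1,4T)$ and let $H\in BL_1$ on $\ell^\infty(\mathcal G)$. By (4), $f=c^{-1}H\circ\Gamma$ is $1$-Lipschitz on $\overline V$ with values in $[-1,1]$. Extend it to $\ell^\infty(\mathbb R)$ by the formula $x\mapsto\inf_{z\in\overline V}\{f(z)+\|x-z\|_\infty\}$ of McShane (1934), and truncate to $[-1,1]$. The result belongs to $BL_1$ and agrees with $f$ on $\overline V$. Since $\mathbb G_n^*$ and $\mathbb Z$ take values in $\overline V$,

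$$
|\mathbb E^*H(\bar{\mathbb Z}_n^*)-\mathbb EH(\bar{\mathbb Z})|
=c\,|\mathbb E^*f(\mathbb G_n^*)-\mathbb Ef(\mathbb Z)|
\le c\,d_{BL}(\mathbb G_n^*,\mathbb Z).
$$

Taking the supremum over $H$ gives (3). ∎

## A Appendix

The following is a form of the inequality of Koksma (1942/43). The proof uses the familiar representation of a monotone function as a mixture of indicators of half-lines; compare Van der Vaart and Wellner (1996, Example 2.6.21).

**Lemma A.** *For $z\in V$ and any $g:\mathbb R\to\mathbb R$ of bounded variation,*

$$
\Big|\int g\,dz\Big|\le2\big(\|g\|_\infty+\|g\|_{TV}\big)\|z\|_\infty .
$$

**Proof.** For any interval $I$, bounded or not, $\mu_z(I)$ is a difference of two values or one-sided limits of $z$. Hence $|\mu_z(I)|\le2\|z\|_\infty$.

If $h\ge0$ is bounded and nondecreasing, each set $\{h>u\}$ is an interval, so Fubini's theorem gives

$$
\Big|\int h\,dz\Big|=\Big|\int_0^{h(\infty)}\mu_z\{h>u\}\,du\Big|\le2h(\infty)\|z\|_\infty .
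$$

Let $v(t)$ be the variation of $g$ on $(-\infty,t]$, and put $h_\pm=\tfrac12\{v\pm(g-g(-\infty))\}$. These functions are nonnegative and nondecreasing, with

$$
g=g(-\infty)+h_+-h_-,\qquad h_+(\infty)+h_-(\infty)=\|g\|_{TV}.
$$

Add the bounds for $h_+$ and $h_-$ to $|g(-\infty)\mu_z(\mathbb R)|\le2\|g\|_\infty\|z\|_\infty$. ∎
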